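\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Statistical stability of generalized R\'{e}nyi entropies:\\
sample complexity on finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entropy computed from a finite sample is a random variable. We ask how many
independent observations are needed to estimate the generalized R\'{e}nyi
entropy of Sonnino and Steinbrecher within a fixed additive error. This entropy
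is a multiple of the logarithm of a mixed norm, with fixed exponents
$p_1,\dots,p_N\in(0,\infty)$, $p_N\neq1$, of a distribution on a product of
alphabets of sizes $k_1,\dots,k_N$. The answer depends on the divisibility of
the exponents. Put $p_{N+1}=1$ and let $s$ be the last index for which
$p_s/p_{s+1}$ is not an integer. For large, polynomially related sizes, the
number of observations that is necessary and sufficient is, up to constant
factors,
\[
(\log k_s)^{-1/p_{s+1}}\prod_{j\leq s}k_j^{\max(1,1/p_j)}
\prod_{j>s}k_j^{1-1/p_j}.
\]
If all the ratios are integers, only the last product remains, with $s=0$. For
arbitrary large sizes we determine the number up to a logarithmic factor. In
particular, Arimoto's conditional entropy of integer order $\alpha\geq2$ on
$k\times k$ symbols requires $\Theta(k^{2-1/\alpha}/(\log k)^{1/\alpha})$
observations. The estimator is obtained by analytic extrapolation in the sample
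size, inside a sector whose opening determines the power of the logarithm.
\end{abstract}

\section{Introduction}

The R\'{e}nyi entropy (RE) \cite{Renyi} is a multiple of the logarithm of an
$L^p$ norm of the probability density function (PDF). For a phase space that is
a product of $N$ factors, Sonnino and Steinbrecher \cite{GRE,SS} replaced this
norm by a mixed norm \cite{BP}, with one exponent for each factor. The resulting
generalized R\'{e}nyi entropies (GRE) are extensive and, unlike the RE, they
detect the product structure. With the exponents $(1,\alpha)$ one obtains
Arimoto's conditional entropy \cite{Arimoto}, which controls guessing with side
information \cite{Arikan}; see \cite{RHT} for its place among all conditional
entropies.

The numerical stability of the GRE was studied in \cite{SS}. It was shown there
that, under auxiliary bounds, a small $L^1$ error in the PDF causes a small
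error in the entropy. The authors also observed that an experiment supplies only
an empirical distribution, so that the computed entropy is random, and they left
this problem for later study. Here we treat its quantitative form on finite
alphabets: \emph{how many observations are needed to determine a GRE to a fixed
accuracy?} The deterministic theory does not answer this question. To
approximate a PDF on $k$ points in $L^1$ one needs of the order of $k$
observations, while an entropy may need far fewer, or far more.

For one variable the answer is known. The Shannon entropy needs
$\Theta(k/\log k)$ observations \cite{VV,WY,JVHW}. Acharya, Orlitsky, Suresh and
Tyagi \cite{AOST} found that the RE of order $\alpha$ needs about $k^{1/\alpha}$
observations for $\alpha<1$, about $k$ for non-integer $\alpha>1$, and only
$k^{1-1/\alpha}$ for integer $\alpha\geq2$. The logarithmic factors and the
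dependence on the accuracy were settled recently \cite{Wang,AK,Skorski}. These
results concern functions of a single sum $\sum_x f(\rho(x))$, whereas a GRE
alternates sums and powers. Mixed norms have also been studied in data streams
\cite{JW}, where the whole array is read and the cost is memory. We are not
aware of an earlier determination of the sample complexity of a GRE that does
not reduce to a RE.

Our main result, Theorem~\ref{thm:main}, covers any number of factors and all
fixed finite exponents with $p_N\neq1$. At fixed accuracy it gives the sample
complexity up to constant factors when the alphabet sizes are large and
polynomially related, and up to a logarithmic factor for all large sizes. Two
features appear only when $N\geq2$. First, the relevant arithmetic condition is
that each exponent be an integer multiple of the next one. The saving known for
the RE of integer order survives exactly on the final chain of such exponents.
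Second, the saving of a factor $\log k$, familiar from one variable, becomes a
saving of $(\log k)^{1/a}$, where $a$ is the largest exponent of that chain
($a=1$ if the chain is empty).

The upper bound relies on analytic extrapolation, which was also the tool used
for the Shannon entropy in \cite{SS}. There the complex variable was the order
of the entropy. Here it is the \emph{sample size}. Predicting the outcome of a
larger sample goes back to Good and Toulmin \cite{GT}. Its logarithmic range, its
use for additive functionals and its relation to complex analysis were developed
in \cite{OSW,HOSW,PW}. The new step is to construct a probability of detecting
coincidences that stays bounded for complex sample sizes in a sector of opening
$\pi/a$, \emph{uniformly in the alphabet sizes}. The lower bound follows the
method of two priors with equal moments \cite{LNS,WY,JVHW}. We apply it twice,
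one inside the other, and this shows that the power $1/a$ cannot be improved.

Section~\ref{sec:def} contains the definitions, the main theorem and some
particular cases. The estimator is constructed in Section~\ref{sec:upper}, and
the counter examples that give the lower bounds in Section~\ref{sec:lower}. The
extrapolation theorem and the auxiliary lemmas are proved in the
Appendix~\ref{sec:app}.

\section{The generalized R\'{e}nyi entropies and their statistical stability}
\label{sec:def}

\subsection{Definitions and notations}

Let $\Omega=\Omega_1\times\dots\times\Omega_N$ with
$\Omega_j=\{1,\dots,k_j\}$, endowed with the counting measure. Fix
$\p=(p_1,\dots,p_N)\in(0,\infty)^N$ and put
\[
p_{N+1}:=1,\qquad q_j:=p_j/p_{j+1}.
\]
A \emph{node of level $j$} is a sequence $v=(x_1,\dots,x_j)$. Its children are
denoted by $vi$, with $i\in\Omega_{j+1}$. The root $\emptyset$ has level $0$, and
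the points of $\Omega$ are the leaves. For $f:\Omega\to\mathbb{R}$ set
$Y_x[f]:=|f(x)|$ at a leaf, and
\begin{equation}
Y_v[f]:=\sum_{i=1}^{k_{j+1}}Y_{vi}[f]^{\,q_{j+1}}\quad(v\text{ of level }j<N),
\qquad \Vert f\Vert_{\p}:=Y_\emptyset[f]^{1/p_1}. \label{eq:Y}
\end{equation}
Thus $\Vert f\Vert_{\p}$ is the mixed norm (a quasi-norm if some $p_j<1$), with
$p_N$ the innermost exponent. At level $j$, the functional $Y_v$ is homogeneous
of degree $p_{j+1}$. For a PDF $\rho$ and $p_N\neq1$, the GRE of \cite{SS} is
\begin{equation}
S_{\p}[\rho]:=\frac{p_1}{1-p_N}\log\Vert\rho\Vert_{\p}. \label{eq:GRE}
\end{equation}

\begin{definition}
The sample complexity $n^*=n^*(k_1,\dots,k_N;\p,\eps)$ is the least $n$ for which
there is a possibly randomized estimator $\widehat S$ such that, for every PDF
$\rho$ on $\Omega$, its value on $n$ independent observations from $\rho$
satisfies $|\widehat S-S_{\p}[\rho]|\leq\eps$ with probability at least $2/3$.
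\end{definition}

Since $\p$ is fixed, in the proofs we rescale $\eps$ and estimate
$\log\Vert\rho\Vert_{\p}$.

Let $s$ be the largest $j\leq N$ such that $q_j$ is not an integer, with $s=0$
if there is none. We write
\begin{equation}
a:=p_{s+1},\qquad K:=k_1\cdots k_s,\qquad
n_0:=\prod_{j\leq s}k_j^{\max(1,1/p_j)}\prod_{j>s}k_j^{1-1/p_j}. \label{eq:n0}
\end{equation}
If $s=N$ then $a=1$. Otherwise $a=p_{s+1}\geq\dots\geq p_N\geq2$ are integers,
each divisible by the next.

Applying $\Vert g\Vert_{\ell^p}\geq k^{\min(0,1/p-1)}\Vert g\Vert_{\ell^1}$,
valid for $g\in\mathbb{R}^k$, at each level, we find that every PDF satisfies
\begin{equation}
\Vert\rho\Vert_{\p}\geq\mu:=\prod_{j:\,p_j>1}k_j^{1/p_j-1},
\qquad\text{and that}\qquad
\mu\,n_0=\prod_{j\leq s}k_j^{1/p_j}. \label{eq:mu}
\end{equation}
The minimum $\mu$ is attained by the PDF $\rho_*$ that is uniform in the
variables with $p_j>1$ and is concentrated at $x_j=1$ in the others.

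When $s\geq1$ we also use the notations
\[
q:=q_s=p_s/a,\qquad \p':=(p_1/p_s,\dots,p_{s-1}/p_s),\qquad
r:=\max(2,p_1/p_s,\dots,p_{s-1}/p_s).
\]
With $u$ running over the nodes of level $s-1$, we have
\begin{equation}
\Vert f\Vert_{\p}^{p_s}=\big\Vert (Y_u[f])_u\big\Vert_{\p'}. \label{eq:outer}
\end{equation}
For $s=1$ the norm on the right is an absolute value. For $s=0$ we put $r:=2$.

\subsection{The number of observations}

\begin{theorem}\label{thm:main}
Let $\p\in(0,\infty)^N$ with $p_N\neq1$, and let $\eps>0$. There are positive
constants $c,C,k_0$, depending only on $\p$ and $\eps$, such that the following
statements hold whenever all $k_j\geq k_0$.

(a) If $s=0$, then $c\,n_0\leq n^*\leq C\,n_0$.

(b) If $s\geq1$, then
\[
\frac{c\,n_0}{\log K}\leq n^*\leq\frac{C\,n_0}{(\log k_s)^{1/a}}.
\]

(c) If $s\geq1$, and either $s=N$ or $k_{s+1}\geq C(\log K)^{2a}$, then
\[
n^*\geq\frac{c\,n_0}{(\log K)^{1/a}}.
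\]
\end{theorem}

The symbol $\asymp$ will denote equality up to constant factors. Comparing (b)
with (c) gives the following result.

\begin{corollary}\label{cor:bal}
Let $s\geq1$ and fix $\gamma\geq1$. If $k\leq k_j\leq k^\gamma$ for all $j$, and
$k$ is large, then
\[
n^*\asymp(\log k)^{-1/p_{s+1}}\prod_{j\leq s}k_j^{\max(1,1/p_j)}
\prod_{j>s}k_j^{1-1/p_j},
\]
with constants depending only on $\p$, $\eps$ and $\gamma$.
\end{corollary}

\subsection{Particular cases}

For $N=1$ we recover the known dependence on $k$ for the RE. Arimoto's
conditional entropy is
\[
H_\alpha(X_2|X_1)=\frac{\alpha}{1-\alpha}\log\sum_{x_1}
\Big(\sum_{x_2}\rho(x_1,x_2)^\alpha\Big)^{1/\alpha}
=\alpha\,S_{(1,\alpha)}[\rho].
\]
Here $s=1$ if $\alpha\geq2$ is an integer, and $s=2$ if $\alpha$ is not an
integer.

\begin{corollary}
Fix $\alpha\neq1$ in $(0,\infty)$, $\eps>0$ and $\gamma\geq1$. For large
$k_1,k_2$, the sample complexity of $H_\alpha(X_2|X_1)$ is of order
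\[
\begin{array}{ll}
k_1k_2^{1-1/\alpha}\big/(\log k_1)^{1/\alpha} &
\text{if }\alpha\text{ is an integer and }k_2\geq C(\log k_1)^{2\alpha},\\[4pt]
k_1k_2^{\max(1,1/\alpha)}\big/\log k_2 &
\text{if }\alpha\text{ is not an integer and }k_1\leq k_2^\gamma.
\end{array}
\]
\end{corollary}

\begin{example}
For $N=2$ and $k_1=k_2=k$ we obtain the following orders.
\[
\begin{array}{c|cccc}
(p_1,p_2) & (4,2) & (3,2) & (2,4) & (5,5/2)\\ \hline
\rule{0pt}{13pt} n^* & k^{5/4} & k^{3/2}/(\log k)^{1/2} &
k^{7/4}/(\log k)^{1/4} & k^2/\log k
\end{array}
\]
In the first three cases both exponents are integers, but only in the first does
$p_2$ divide $p_1$.
\end{example}

\section{Stable estimation of the GRE}\label{sec:upper}

From now on $c$ and $C$ denote positive constants that may change from line to
line. They may depend on $\p$, on $\eps$ and on auxiliary parameters chosen from
these. They do not depend on the alphabet sizes, on $\rho$, on $n$, or on the
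integer $L$ introduced below.

A \emph{batch} is a family of independent Poisson counts $(\nu_x)_{x\in\Omega}$
with means $\lambda_x:=n\rho(x)$. It is obtained from a Poisson number, of mean
$n$, of observations. For large $n$, we can therefore produce $h$ independent
batches from $2hn$ observations, except on an event of probability at most
$0.01$. So it is enough to construct, from a bounded number of batches, an
estimator that succeeds with probability $0.9$.

In this section $Y_v:=Y_v[\lambda]$. A statistic \emph{at $v$} depends only on
the counts below $v$. Statistics at different nodes of one level are therefore
independent. \emph{Independent copies} of a statistic are computed from disjoint
sets of batches.

\subsection{The levels with integer ratios}

For nodes of level $j\geq s$ define
\begin{equation}
\widehat Y_x:=\nu_x\ \text{ at a leaf},\qquad
\widehat Y_v:=\sum_i\prod_{l=1}^{q_{j+1}}\widehat Y_{vi}^{(l)}, \label{eq:Yhat}
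\end{equation}
where the superscript labels independent copies. This uses $p_{j+1}$ batches.

\begin{lemma}\label{lem:poly}
We have $\E\widehat Y_v=Y_v$ and $\E\widehat Y_v^{\,r}\leq C(Y_v+Y_v^r)$. In
particular, $\Vert\widehat Y_v\Vert_{L^r}\leq C(1+Y_v)$.
\end{lemma}

\begin{proof}
Both statements hold for a Poisson variable. Suppose that they hold at the
children of $v$, and put $m_i=Y_{vi}^{q_{j+1}}$. By independence, the $i$-th
summand in Eq.~(\ref{eq:Yhat}) has mean $m_i$, and its $r$-th moment is at most
$C(Y_{vi}+Y_{vi}^r)^{q_{j+1}}\leq C(m_i+m_i^r)$. Now use Eq.~(\ref{eq:ros}),
together with $\sum m_i=Y_v$ and $\sum m_i^r\leq Y_v^r$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(a)]
Here $n_0=1/\mu$. For $n\geq n_0$, Eq.~(\ref{eq:mu}) gives
$Y_\emptyset=(n\Vert\rho\Vert_{\p})^{p_1}\geq1$, so
$\Vert\widehat Y_\emptyset\Vert_{L^2}\leq CY_\emptyset$. By Chebyshev's
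inequality, the average of a bounded number of independent copies of
$\widehat Y_\emptyset$ has the required relative accuracy with probability $0.9$.
\end{proof}

In the rest of this section $s\geq1$.

\subsection{A detection probability for complex sample sizes}

For $0<\phi\leq\pi/2$ let $\Sigma_\phi:=\{0\}\cup\{z:|\arg z|\leq\phi\}$. Put
\[
\psi(z):=1-z+z^2,\qquad \eta:=2^{-a}\eta_0,
\]
where $\eta_0\leq1/2$ is the absolute constant of Lemma~\ref{lem:sector}. For
nodes of level $j\geq s$ we define entire functions of $T$ by
\begin{equation}
w_x(T):=1-e^{-T\lambda_x}\ \text{ at a leaf},\qquad
w_v(T):=1-\prod_i\psi\big(\eta\,w_{vi}(T)^{q_{j+1}}\big). \label{eq:w}
\end{equation}
One may think of $w_v(T)$ as the probability of detecting a certain pattern of
coincidences below $v$, in batches of size $Tn$. The quadratic term of $\psi$ is
needed for complex $T$: near $0$ on the imaginary axis, $|1-z|>1$ but
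$|\psi(z)|\leq1$.

Let $\kappa_N:=1$ and $\kappa_j:=\eta\,\kappa_{j+1}^{q_{j+1}}$. For $T\geq0$ put
\begin{equation}
y_v(T):=\kappa_jT^{p_{j+1}}Y_v,\qquad\text{so that}\qquad
y_v=\sum_i\eta\,y_{vi}^{q_{j+1}}. \label{eq:y}
\end{equation}

\begin{proposition}\label{prop:w}
Let $v$ be a node of level $j\geq s$.

(i) $|1-w_v(T)|\leq1$ for all $T\in\Sigma_{\pi/(2a)}$.

(ii) For $T\geq0$ we have $0\leq w_v\leq\min(1,y_v)$. For every $\delta>0$ there
is $y_0>0$, depending only on $\delta$ and $\p$, such that
$w_v\geq(1-\delta)\min(y_v,y_0)$.

(iii) There are statistics $\widehat w_v(T)$ at $v$, $0\leq T\leq1$, all computed
from the same bounded set of batches, such that
\[
\E\widehat w_v(T)=w_v(T),\qquad
0\leq\widehat w_v(T)\leq\min\big(1,\kappa_jT^{p_{j+1}}\widehat Y_v\big).
\]
Here $\widehat Y_v$ is a copy of the statistic (\ref{eq:Yhat}) computed from some
of these batches.
\end{proposition}

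\begin{proof}
Each part is proved by induction from the leaves.

(i) Put $\phi=\pi/(2a)$ and note that $q_{j+1}\leq p_{j+1}\leq a$. We show that
$w_v=1-e^{-z}$ for some $z\in\Sigma_{p_{j+1}\phi}$. At a leaf, $z=T\lambda_x$.
If the claim holds at the children of $v$, then Lemma~\ref{lem:sector}(i) gives
$w_{vi}\in\Sigma_{p_{j+2}\phi}$ and $|w_{vi}|\leq2$. Hence
$\eta w_{vi}^{q_{j+1}}$ lies in $\Sigma_{p_{j+1}\phi}$ and has modulus at most
$\eta_0$. By Lemma~\ref{lem:sector}(ii), the $i$-th factor in Eq.~(\ref{eq:w})
equals $e^{-z_i}$ with $z_i\in\Sigma_{p_{j+1}\phi}$. This sector is a convex
cone, so it contains $z=\sum z_i$. Finally, $\operatorname{Re}z\geq0$ gives (i).

(ii) The function $\psi$ is positive and decreasing on $[0,1/2]$, with
$\psi(0)=1$. So $w_v$ takes values in $[0,1]$ and is nondecreasing in $T$. Write
$z_i=\eta w_{vi}^{q_{j+1}}$ and $b_i=z_i(1-z_i)$. Then $w_v=1-\prod(1-b_i)$, and
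therefore
\[
1-\exp\Big(-\sum b_i\Big)\leq w_v\leq\sum b_i .
\]
The right inequality and Eq.~(\ref{eq:y}) give $w_v\leq y_v$.

If $y_v$ is small, then every $y_{vi}\leq(y_v/\eta)^{1/q_{j+1}}$ is small. The
left inequality then shows, by induction, that $w_v/y_v\to1$ as $y_v\to0$,
uniformly in $\lambda$, $T$ and the alphabet sizes. This proves the lower bound
when $y_v\leq y_0$. When $y_v>y_0$ it follows from the monotonicity in $T$.

(iii) At a leaf take $\widehat w_x(T)=1-(1-T)^{\nu_x}$, which has mean
$1-e^{-T\lambda_x}$ and is at most $T\nu_x$. At any other node take
\[
\widehat w_v:=1-\prod_i\big(1-Z_i(1-Z_i')\big),\qquad
Z_i:=\eta\prod_{l=1}^{q_{j+1}}\widehat w_{vi}^{(l)},
\]
where $Z_i'$ is an independent copy of $Z_i$. By independence,
$\E\widehat w_v=w_v$. Moreover $0\leq\widehat w_v\leq\min(1,\sum Z_i)$, and the
last sum is at most $\kappa_jT^{p_{j+1}}\widehat Y_v$ by induction.
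\end{proof}

\subsection{The level with a non-integer ratio}

Put $\beta:=q-\lfloor q\rfloor\in(0,1)$ and $C_1:=100^{q/\beta}$.

\begin{proposition}\label{prop:xi}
Fix $\delta\in(0,1)$. For every integer $L\geq1$ and every node $v$ of level $s$
there is a statistic $\xi_v$ at $v$ such that
\begin{equation}
|\E\xi_v-Y_v^q|\leq2\delta Y_v^q+CL^{-q},\qquad
\Vert\xi_v\Vert_{L^r}\leq C\big(Y_v^q+C_1^L\big). \label{eq:xi}
\end{equation}
The constant $C$ and the number of batches depend only on $\p$ and $\delta$.
\end{proposition}

\begin{proof}
We omit the index $v$ and write $\kappa=\kappa_s$. For an integer $D$, to be
chosen below, put
\[
G(t):=1-\big(1-w(t^{1/a})\big)^D,\qquad
I:=\int_0^\infty G(t)\,t^{-1-\beta}\,dt,
\]
with the principal value of the root. By Proposition~\ref{prop:w}(i), $G$ is
analytic for $\operatorname{Re}t>0$. It is continuous on the closed half plane,
and $|G|\leq2$ there.

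\emph{Step 1: $I$ approximates a multiple of $Y^\beta$.} Let
$c_\beta=\int_0^\infty(1-e^{-x})x^{-1-\beta}dx$. If $Y=0$ then $I=0$. Otherwise
substitute $x=D\kappa Yt$. Proposition~\ref{prop:w}(ii), used with $\delta/2$,
gives for $t>0$
\[
1-e^{-(1-\delta/2)\min(x,Dy_0)}\leq G(t)\leq1-(1-x/D)_+^D .
\]
Both bounds are at most $\min(1,x)$. As $D\to\infty$, their integrals against
$x^{-1-\beta}dx$ tend to $(1-\delta/2)^\beta c_\beta$ and to $c_\beta$,
respectively. So we can fix $D$, depending only on $\delta$ and $\p$, such that
\begin{equation}
|I/c_*-Y^\beta|\leq\delta Y^\beta,\qquad c_*:=c_\beta(D\kappa)^\beta.
\label{eq:I}
\end{equation}

\emph{Step 2: estimation of $I$.} For $0\leq t\leq1$, the statistic
\[
\widehat G(t):=1-\prod_{l=1}^D\big(1-\widehat w^{(l)}(t^{1/a})\big)
\]
has mean $G(t)$. It satisfies $0\leq\widehat G(t)\leq\min(1,tZ)$, where
$Z=\kappa\sum_{l\leq D}\widehat Y^{(l)}$. The values $t>1$ correspond to samples
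larger than ours, and we reach them by extrapolation. With the points
$t_l\in[1/2,1]$ and the functions $\gamma_l$ of Theorem~\ref{thm:extra}, define
\[
\widehat I:=\int_0^1\widehat G(t)\,t^{-1-\beta}dt
+\sum_{l=1}^L\widehat G(t_l)\int_1^\infty\gamma_l(t)\,t^{-1-\beta}dt .
\]
That theorem gives
\begin{equation}
|\E\widehat I-I|\leq2\int_1^\infty e^{-L/t}t^{-1-\beta}dt
\leq2\Gamma(\beta)L^{-\beta}. \label{eq:bias}
\end{equation}
It also gives $|\widehat I|\leq CZ^\beta+100^L/\beta$. Hence, by
Lemma~\ref{lem:poly}, $\Vert\widehat I\Vert_{L^r}\leq C(Y^\beta+100^L)$.

\emph{Step 3: the integer part of $q$.} Let $\xi$ be the product of
$\widehat I/c_*$ and $\lfloor q\rfloor$ independent copies of $\widehat Y$,
computed from new batches. By Eqs.~(\ref{eq:I}, \ref{eq:bias}) and
Lemma~\ref{lem:poly},
\begin{align*}
|\E\xi-Y^q|&\leq\delta Y^q+CL^{-\beta}Y^{\lfloor q\rfloor},\\
\Vert\xi\Vert_{L^r}&\leq C(Y^\beta+100^L)(1+Y)^{\lfloor q\rfloor}.
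\end{align*}
For all $b,\delta'>0$ we have
$b\,Y^{\lfloor q\rfloor}\leq\delta'Y^q+C_{\delta'}b^{q/\beta}$, as one sees by
separating the cases $b\leq\delta'Y^\beta$ and $b>\delta'Y^\beta$. Using this
with $b=CL^{-\beta}$ and with $b=100^L$, we obtain Eq.~(\ref{eq:xi}).
\end{proof}

\subsection{The outer levels}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
For a node $u$ of level $s-1$ we have $Y_u=\sum_iY_{ui}^q$. We estimate it by an
average of $H$ independent copies,
\[
\widetilde Y_u:=\frac1H\sum_{h=1}^H\sum_{i=1}^{k_s}\xi_{ui}^{(h)} .
\]
All the terms are independent. Eqs.~(\ref{eq:xi}, \ref{eq:MZ}) give
\begin{align*}
|\E\widetilde Y_u-Y_u|&\leq2\delta Y_u+Ck_sL^{-q},\\
\Vert\widetilde Y_u-\E\widetilde Y_u\Vert_{L^r}
&\leq CH^{-1/2}\big(Y_u+k_s^{1/2}C_1^L\big).
\end{align*}
Choose $H$ so that $CH^{-1/2}\leq\delta$, and take
$L=\lceil\log k_s/(4\log C_1)\rceil$. Then $C_1^L\leq C_1k_s^{1/4}$, and
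\begin{equation}
\Vert\widetilde Y_u-Y_u\Vert_{L^r}\leq3\delta Y_u+Ck_s(\log k_s)^{-q}.
\label{eq:node}
\end{equation}

By Eq.~(\ref{eq:mu}), the $\p'$-norm of the constant array $k_s(\log k_s)^{-q}$
equals
\[
\big(\mu\,n_0(\log k_s)^{-1/a}\big)^{p_s}.
\]
On the other hand, by Eqs.~(\ref{eq:mu}, \ref{eq:outer}),
\[
\Vert(Y_u)_u\Vert_{\p'}=(n\Vert\rho\Vert_{\p})^{p_s}\geq(n\mu)^{p_s}.
\]
Take $n$ to be a sufficiently large constant multiple of
$n_0(\log k_s)^{-1/a}$. By Lemma~\ref{lem:mixed}(i), the $\p'$-norm of the right
side of Eq.~(\ref{eq:node}) is then at most
$C_{\p}\,\delta\,\Vert(Y_u)_u\Vert_{\p'}$, where $C_{\p}$ depends only on $\p$.

We may fix $\delta$ at the outset as small as we wish. Then
Lemma~\ref{lem:mixed}(ii) shows that, with probability at least $0.99$, the
estimator
\[
n^{-1}\big\Vert(\widetilde Y_u)_u\big\Vert_{\p'}^{1/p_s}
\]
is within a factor $e^{\eps}$ of $\Vert\rho\Vert_{\p}$. The number of batches
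depends only on $\p$ and $\eps$.
\end{proof}

\begin{remark}\label{rem:fixed}
Some condition on $k_{s+1}$ is necessary in Theorem~\ref{thm:main}(c). Let
$s<N$, and hold $k_{s+1},\dots,k_N$ fixed. Then $w_v$ is a fixed polynomial in
the quantities $1-e^{-T\lambda_x}$, so $1-(1-w_v(T))^D$ is bounded on the whole
half plane $\operatorname{Re}T\geq0$. We can therefore extrapolate in $T$
instead of $t=T^a$. This replaces $L^{-\beta}$ by $L^{-a\beta}$ in
Eq.~(\ref{eq:bias}), and the same proof gives $n^*\leq Cn_0/\log k_s$, with $C$
now depending on the fixed sizes. For $s=1$ this matches the lower bound in (b).
\end{remark}

\section{Counter examples and lower bounds}\label{sec:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(a)]
Let $t=e^{3\eps}\mu$, which is less than $1$ when $k_0$ is large. Compare
$\rho_*$ with $(1-t)\rho_*+t\delta_x$, for some $x\in\Omega$. The first has norm
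$\mu$ and the second has norm at least $t$, so an estimator with error $\eps$
distinguishes them. The laws of $n$ observations are at total variation distance
at most $nt$. Hence $n^*t\geq1/3$, and $1/\mu=n_0$.
\end{proof}

In the rest of this section $s\geq1$, and we fix
\[
t_*:=\max(2,qr),\qquad m:=\lceil at_*\rceil,\qquad
L:=\lceil\log_2(100K)\rceil .
\]

\subsection{Reduction to a single node}

For a vector $V\in[1,\infty)^M$ write
\[
\overline V:=\frac1M\sum_iV(i),\qquad \overline Y:=\frac1M\sum_iV(i)^a,
\]
so that $1\leq\overline V\leq\overline Y$. For a random vector $V$, let
$\mathcal{P}(\tau V)$ be the law of $M$ counts that, given $V$, are independent
Poisson variables with means $\tau V(i)$.

\begin{proposition}\label{prop:red}
There is $A_0=A_0(\p,\eps)$ with the following property. Let $V_0,V_1$ be random
vectors in $[1,\infty)^M$, where $M\leq k_{s+1}$ if $s<N$, and $M=1$ if $s=N$.
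Let $\tau>0$. Suppose that
\begin{equation}
\E\overline Y_1^{\,q}\geq A_0\,\E\overline Y_0^{\,q},\qquad
\E\overline V_0=\E\overline V_1,\qquad
\E\overline Y_b^{\,t_*}\leq C_2\quad(b=0,1), \label{eq:cond}
\end{equation}
and that $\mathcal{P}(\tau V_0)$ and $\mathcal{P}(\tau V_1)$ are at total
variation distance at most $2^{-L}$. Put $n:=n_0\tau M^{1/a}$. If $k_s$ and $n$
exceed a constant that depends only on $\p$, $\eps$ and $C_2$, then $n^*>n/2$.
\end{proposition}

\begin{proof}
Under the hypothesis $b\in\{0,1\}$, attach an independent copy $V$ of $V_b$ to
each of the $K$ nodes $v$ of level $s$. Give the intensity $\tau V(i)$ to the
leaf $(v,i,1,\dots,1)$ for $i\leq M$, or to $v$ itself if $s=N$. Give the
intensity $0$ to all other leaves. Call this random array $\lambda'$, and put
\[
\lambda:=\lambda'+n\rho_*,\qquad \Lambda:=\sum_x\lambda_x,\qquad
\rho:=\lambda/\Lambda .
\]
We observe Poisson counts with means $\lambda$. The counts due to $n\rho_*$ are
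independent of $\lambda'$ and of $b$. So the two laws of the observation are at
total variation distance at most $K2^{-L}\leq0.01$.

\emph{The norm.} Put $g:=n\mu=\tau M^{1/a}\prod_{j\leq s}k_j^{1/p_j}$ and
$e_b:=(\E\overline Y_b^{\,q})^{1/p_s}\geq1$. At a node $u$ of level $s-1$, the
quantity $Y_u[\lambda']$ is a sum of $k_s$ independent copies of
$(\tau^aM\overline Y_b)^q$. By Eqs.~(\ref{eq:cond}, \ref{eq:MZ}),
\[
\big\Vert Y_u[\lambda']-\E Y_u[\lambda']\big\Vert_{L^r}
\leq Ck_s^{-1/2}\,\E Y_u[\lambda'] ,
\]
where $C$ depends on $C_2$. The array of the means has $\p'$-norm
$(e_bg)^{p_s}$. For large $k_s$, Eq.~(\ref{eq:outer}) and
Lemma~\ref{lem:mixed}(ii) show that
$e_bg/2\leq\Vert\lambda'\Vert_{\p}\leq2e_bg$ with probability at least $0.99$.
Since $\Vert n\rho_*\Vert_{\p}=g\leq e_0g$, on this event we have
\[
\Vert\lambda\Vert_{\p}\leq C_{\p}\,e_0g\quad\text{if }b=0,\qquad
\Vert\lambda\Vert_{\p}\geq e_1g/2\quad\text{if }b=1 .
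\]
Here $C_{\p}$ comes from Lemma~\ref{lem:mixed}(i) and depends only on $\p$.

\emph{The mass.} The mean of $\Lambda$ is the same under both hypotheses. We
have $\overline V_b\geq1$, $\E\overline V_b^{\,2}\leq C_2$ and $K\geq k_s$. By
Chebyshev's inequality, $\Lambda$ is within a factor $2$ of its mean with
probability at least $0.99$.

On these events, the value of $\Vert\rho\Vert_{\p}$ for $b=1$ exceeds the value
for $b=0$ by a factor of at least $A_0^{1/p_s}/(8C_{\p})$. Choose $A_0$ so that
this factor is greater than $e^{2\eps}$.

\emph{The test.} Given $\lambda$ and the total count, the observed points,
listed in random order, are independent draws from $\rho$. Since $\Lambda\geq n$,
there are at least $n/2$ of them with probability at least $0.99$. If
$n^*\leq n/2$, an estimator of the GRE would therefore identify $b$ with
probability at least $0.97\cdot\frac23>0.64$ under each hypothesis. This
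contradicts the bound $0.01$ on the total variation distance.
\end{proof}

\subsection{A vector whose norm is hidden from the counts}

Let $s<N$, so that $a\geq2$. Take an integer $R\geq2a$ and put $M:=R^a$. Let
$\ell_1,\dots,\ell_a$ be the Lagrange polynomials for the points $1,\dots,a$, and
let $\pi$ be the uniform law on these points. For $1\leq U\leq R/a$ define
\[
\sigma:=\delta_R-\sum_{j=1}^a\ell_j(R)\,\delta_j,\qquad
\pi_U:=\pi+\frac UM\,\sigma .
\]
The signed measure $\sigma$ annihilates the polynomials of degree less than $a$.
Since $|\ell_j(R)|\leq R^{a-1}$, the measure $\pi_U$ is a probability law. Let
$\mathcal{V}_R(U)$ be a vector of $M$ entries that, given $U$, are independent
with law $\pi_U$.

\begin{lemma}\label{lem:gadget}
The vector $V=\mathcal{V}_R(U)$ has the following properties.

(i) For every $t>0$, $\E[\overline Y^{\,t}|U]\asymp U^t$, with constants
depending only on $a$ and $t$.

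(ii) Given $U$, a mixed moment of $V$ of degree $d$ is a polynomial in $U$ of
degree at most $d$.

(iii) Given $U$, the law of the counts is $\sum_jU^j\Theta_j$. The signed
measures $\Theta_j$ do not depend on $U$, and
$\Vert\Theta_j\Vert_1\leq(2^a\tau^aM)^j/j!$.
\end{lemma}

\begin{proof}
(i) The number $J$ of entries equal to $R$ is binomial with mean $U\geq1$, and
$J\leq\overline Y\leq a^a+J$. We have $\E J^t\leq C_tU^t$. Since
$\E J^2\leq2U^2$, the Paley--Zygmund inequality shows that $J\geq U/2$ with
probability at least $1/8$. This proves (i).

(ii) The moment is a product of at most $d$ affine functions of $U$.

(iii) One count has the law $Q+(U/M)\Delta$. Here $Q$ and $\Delta$ are the
mixtures of the Poisson laws of mean $\tau x$ with respect to $\pi(dx)$ and
$\sigma(dx)$. Let $\varphi$ be a real function on the integers with
$|\varphi|\leq1$, and let $f(x)$ be its mean under the Poisson law of mean
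$\tau x$. The derivative $f^{(a)}$ is $\tau^a$ times the mean of the $a$-th
finite difference of $\varphi$, so $|f^{(a)}|\leq(2\tau)^a$. The remainder
formula for Lagrange interpolation gives
\[
\Big|\int f\,d\sigma\Big|\leq\frac{(2\tau)^a}{a!}\prod_{j=1}^a(R-j)
\leq2^a\tau^aM .
\]
Thus $\Vert\Delta\Vert_1\leq2^a\tau^aM$. To conclude, expand
$(Q+(U/M)\Delta)^{\otimes M}$ and use $\binom Mj\leq M^j/j!$.
\end{proof}

Both counter examples start from the variables $U_0,U_1\geq1$ of
Lemma~\ref{lem:geom}. They take finitely many values, have equal moments up to
order $m$, and satisfy $\E U_1^q\geq A\,\E U_0^q$. The constant $A$ may be chosen
as large as we wish. The constructions below reduce this ratio only by factors
that depend on $\p$. We fix $A$ so that the final ratio is at least $A_0$.

We shall also use the following bound, which follows from $j!\geq(j/e)^j$:
\begin{equation}
\sum_{j>L}\frac{z^j}{j!}\leq2^{-L}\qquad\text{for }0\leq z\leq\frac L{2e}.
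\label{eq:tail}
\end{equation}

\subsection{Counter example 1, arbitrary large alphabets}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
If $s=N$, put $W_b=U_b$ and $M=1$. If $s<N$, put $W_b=\mathcal{V}_R(U_b)$, with a
fixed $R$ that is large enough for the values of $U_0$ and $U_1$. Then $M$ is a
constant, and we take $k_0\geq M$. By Lemma~\ref{lem:gadget}(i),(ii), the vectors
$W_0,W_1$ have equal mixed moments up to degree $m$, and the ratio of their means
of $\overline Y^{\,q}$ is at least $c_{\p}A$.

Apply Lemma~\ref{lem:ext} to $W_0,W_1$, and call the resulting vectors
$V_0,V_1$. The functions $\overline Y^{\,q}$ and $\overline Y^{\,t_*}$ are
homogeneous of degree at most $m$. So Eq.~(\ref{eq:cond}) holds, with $C_2$
independent of $L$. The mixed moments of $V_0$ and $V_1$ agree up to degree $L$,
and $\sum_iV_b(i)\leq BL^2$ for a constant $B$.

Let $\mathbf{e}_i$ be the unit vectors of $\mathbb{Z}^M$. Given $V$, the law of
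the counts is the convolution series
\[
\sum_{j\geq0}\frac1{j!}
\Big(\tau\sum_iV(i)\,(\delta_{\mathbf{e}_i}-\delta_0)\Big)^{*j}.
\]
The $j$-th term is a homogeneous polynomial of degree $j$ in $V$, and its
$\ell^1$ norm is at most $(2\tau BL^2)^j/j!$. The terms with $j\leq L$ have the
same mean under both hypotheses. For $\tau=1/(4eBL)$, Eq.~(\ref{eq:tail}) bounds
the total variation distance by $2^{-L}$.

We have $n_0\tau\geq cK/\log K$, which is large when $k_0$ is large.
Proposition~\ref{prop:red} now gives $n^*\geq c\,n_0/\log K$.
\end{proof}

\subsection{Counter example 2, the fractional power of the logarithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For $s=N$ we have $a=1$, and the bound has just been proved. Let $s<N$. We now
perform the two constructions in the opposite order.

First apply Lemma~\ref{lem:ext} to the scalars $U_0,U_1$. We obtain variables
$U_0',U_1'$ with values in $[1,BL^2]$ and with equal moments up to order $L$.
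Their moments of order $t_*$ are bounded independently of $L$, and
$\E(U_1')^q\geq(A/4)\,\E(U_0')^q$. Then put
\[
R:=\lceil2aBL^2\rceil,\qquad M:=R^a,\qquad V_b:=\mathcal{V}_R(U_b').
\]
The assumption $k_{s+1}\geq C(\log K)^{2a}$ ensures that $M\leq k_{s+1}$. By
Lemma~\ref{lem:gadget}(i),(ii), Eq.~(\ref{eq:cond}) holds with $C_2$ independent
of $L$.

In the expansion of Lemma~\ref{lem:gadget}(iii), the terms with $j\leq L$ have
the same mean under both hypotheses. Choose $\tau$ so that
\[
2^a\tau^aM=\frac1{2eBL}.
\]
By Eq.~(\ref{eq:tail}), the total variation distance is at most $2^{-L}$. Now
$\tau M^{1/a}=cL^{-1/a}$, and Proposition~\ref{prop:red} gives
$n^*\geq c\,n_0/(\log K)^{1/a}$. This completes the proof of
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

For fixed finite exponents with $p_N\neq1$ and fixed accuracy, we found the
number of observations needed to estimate a GRE on a product of finite
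alphabets. It is determined up to constant factors for large, polynomially
related sizes, and up to a logarithmic factor for all large sizes. The powers of
the sizes depend on the last place where the divisibility of the exponents
fails. The power of the logarithm is the inverse of the exponent that follows
this place. The same number fixes the opening of the sector in which the sample
size is extrapolated.

We have not determined the dependence on $\eps$, which is known for $N=1$, and
we have not treated infinite exponents. The exact logarithmic factor also
remains open for very unequal alphabets, where the bounds of
Theorem~\ref{thm:main} and Remark~\ref{rem:fixed} do not meet.

\section{Appendix}\label{sec:app}

\subsection{Analytic extrapolation theorem}

Recovery formulas based on a Blaschke product are classical \cite{Osipenko}. We
prove the version that we need, with a bound on its coefficients.

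\begin{theorem}\label{thm:extra}
Let $L\geq1$ and $t_l:=\frac12+\frac l{2L}$ for $1\leq l\leq L$. There are real
continuous functions $\gamma_l$ on $(1,\infty)$, with
$\sum_l|\gamma_l(t)|\leq100^L$, that have the following property. If $G$ is
analytic for $\operatorname{Re}z>0$, and continuous and bounded for
$\operatorname{Re}z\geq0$, then
\[
\Big|G(t)-\sum_{l=1}^L\gamma_l(t)G(t_l)\Big|\leq e^{-L/t}\sup|G|
\qquad\text{for all }t>1 .
\]
\end{theorem}

\begin{proof}
Put
\[
\mathcal{B}(z):=\prod_{l=1}^L\frac{z-t_l}{z+t_l},\qquad
\gamma_l(t):=\frac{2t\,\mathcal{B}(t)}{(t^2-t_l^2)\,\mathcal{B}'(t_l)} .
\]
In the right half plane, consider the function
\[
\frac{\mathcal{B}(t)}{\mathcal{B}(z)}\,\frac{2t}{z^2-t^2}\,G(z).
\]
It is $O(|z|^{-2})$ at infinity. Its residue at $t$ is $G(t)$, and its residue at
$t_l$ is $-\gamma_l(t)G(t_l)$. On the imaginary axis $|\mathcal{B}|=1$. By the
residue theorem, the modulus of the sum of the residues is at most
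\[
\mathcal{B}(t)\sup|G|\;\frac1{2\pi}\int_{\mathbb{R}}\frac{2t\,dy}{y^2+t^2}
=\mathcal{B}(t)\sup|G| .
\]
Since $(t-t_l)/(t+t_l)\leq e^{-2t_l/t}$ and $t_l\geq1/2$, we have
$\mathcal{B}(t)\leq e^{-L/t}$.

It remains to bound the coefficients. From
$\mathcal{B}(t)\leq(t-t_l)/(t+t_l)$ and $t>1$ we get
$|\gamma_l(t)|\leq2/|\mathcal{B}'(t_l)|$. Moreover
\[
|\mathcal{B}'(t_l)|\geq\frac{(l-1)!\,(L-l)!}{2\,(4L)^{L-1}}
\geq\frac{(L-1)!}{2\,(8L)^{L-1}}\geq\frac12(8e)^{1-L}.
\]
Hence $\sum_l|\gamma_l(t)|\leq4L(8e)^{L-1}\leq100^L$.
\end{proof}

\subsection{Two maps that preserve sectors}

\begin{lemma}\label{lem:sector}
There is $\eta_0\in(0,1/2]$ such that the following statements hold for all
$0<\phi\leq\pi/2$ and $z\in\Sigma_\phi$.

(i) $1-e^{-z}\in\Sigma_\phi$ and $|1-e^{-z}|\leq2$.

(ii) If $|z|\leq\eta_0$, then $\psi(z)=e^{-z'}$ for some $z'\in\Sigma_\phi$.
\end{lemma}

\begin{proof}
(i) For $z=x+iy$ with $x\geq0$ we have
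\[
|\operatorname{Im}(1-e^{-z})|\leq e^{-x}|y|,\qquad
\operatorname{Re}(1-e^{-z})\geq1-e^{-x}\geq e^{-x}x .
\]
The bound on the modulus follows from $|e^{-z}|\leq1$.

(ii) Near $0$ we have $z':=-\log\psi(z)=z\,h(z)$, where
$\log h(z)=-z/2+O(z^2)$ has real Taylor coefficients. Hence
\[
\arg h(z)=-\big(\tfrac12+O(|z|)\big)\operatorname{Im}z .
\]
For small $|z|$, this number has the sign opposite to $\arg z$, and its modulus
is at most $|\operatorname{Im}z|\leq|\arg z|$. So $\arg z'$ lies between $0$ and
$\arg z$.
\end{proof}

\subsection{Inequalities for sums and mixed norms}

We use two standard inequalities for independent random variables $Z_i$ and
$r\geq2$, with constants that depend only on $r$ \cite{Rosenthal,Gut}. The first
is Rosenthal's inequality. The second follows from the inequalities of
Marcinkiewicz--Zygmund and Minkowski.
\begin{align}
\E\Big(\sum Z_i\Big)^r&\leq C_r\Big[\sum\E Z_i^r+\Big(\sum\E Z_i\Big)^r\Big]
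&&\text{if }Z_i\geq0, \label{eq:ros}\\
\Big\Vert\sum(Z_i-\E Z_i)\Big\Vert_{L^r}
&\leq C_r\Big(\sum\Vert Z_i\Vert_{L^r}^2\Big)^{1/2}. \label{eq:MZ}
\end{align}

\begin{lemma}\label{lem:mixed}
Let $\mathbf{d}$ be a vector of positive exponents, and let
$\theta=\min(1,\min_jd_j)$.

(i) $\Vert f+g\Vert_{\mathbf{d}}^\theta\leq
\Vert f\Vert_{\mathbf{d}}^\theta+\Vert g\Vert_{\mathbf{d}}^\theta$.

(ii) Let $r\geq\max(1,\max_jd_j)$, let $Z$ be a random array, and let $y\neq0$ be
a deterministic array. If
\[
\big\Vert(\Vert Z_u-y_u\Vert_{L^r})_u\big\Vert_{\mathbf{d}}
\leq\delta\Vert y\Vert_{\mathbf{d}},
\]
then, with probability at least $0.99$,
\[
\big|\,\Vert Z\Vert_{\mathbf{d}}^\theta-\Vert y\Vert_{\mathbf{d}}^\theta\big|
\leq(100\delta)^\theta\Vert y\Vert_{\mathbf{d}}^\theta .
\]
\end{lemma}

\begin{proof}
(i) We have
$\Vert f\Vert_{\mathbf{d}}^\theta=\Vert\,|f|^\theta\Vert_{\mathbf{d}/\theta}$,
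and the latter is a monotone norm. Use
$|f+g|^\theta\leq|f|^\theta+|g|^\theta$.

(ii) The triangle inequality in $L^{r/d_j}$, applied at each level, gives
\[
\big\Vert\,\Vert Z-y\Vert_{\mathbf{d}}\big\Vert_{L^r}\leq
\big\Vert(\Vert Z_u-y_u\Vert_{L^r})_u\big\Vert_{\mathbf{d}} .
\]
By Markov's inequality,
$\Vert Z-y\Vert_{\mathbf{d}}\leq100\delta\Vert y\Vert_{\mathbf{d}}$ with
probability at least $0.99$. Now apply (i).
\end{proof}

\subsection{Distributions with equal moments}

\begin{lemma}\label{lem:geom}
Let $q>0$ be a non-integer, $m\geq q$ an integer, and $A\geq1$. There are random
variables $U_0,U_1\geq1$, with finitely many values and with equal moments up to
order $m$, such that $\E U_1^q\geq A\,\E U_0^q$.
\end{lemma}

\begin{proof}
For $X\geq2$ and $0\leq i\leq m+1$, put $x_i=X^i$ and
$c_i=1/\prod_{i'\neq i}(x_i-x_{i'})$. These are the weights of a divided
difference, so $\sum c_if(x_i)=0$ for every polynomial $f$ of degree at most $m$.
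Each $|x_i-x_{i'}|$ is within a factor $2$ of $\max(x_i,x_{i'})$. Hence
$|c_i|x_i^q$ is within a factor $2^{m+1}$ of
\[
X^{E(i)-(m+1)(m+2)/2},\qquad E(i):=iq-\tfrac12\,i(i-1).
\]
We have $E(i+1)-E(i)=q-i$. Since $q$ is not an integer, $E$ has a unique maximum,
at $i_*=\lceil q\rceil$. For large $X$, the term $|c_{i_*}|x_{i_*}^q$ therefore
exceeds $A$ times the sum of all the others.

Let $U_1$ take the values $x_i$ for which $c_i$ has the sign of $c_{i_*}$, with
probabilities proportional to $|c_i|$. Define $U_0$ in the same way on the
remaining points. The two normalizing constants are equal, because
$\sum c_i=0$.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $W_0,W_1$ be random vectors in $[1,\infty)^M$, with finitely many values and
with equal mixed moments up to degree $m$. Let $A\geq1$ and let $L\geq1$ be an
integer. There are random vectors $V_0,V_1$ with the following properties.

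(i) Each of their values is a value of $W_0$ or $W_1$, multiplied by a number in
$[1,4AL^2]$.

(ii) Their mixed moments agree up to degree $m+L$.

(iii) If $f\geq0$ is homogeneous of degree $d\in[0,m]$, then
\[
\tfrac12\E f(W_b)\leq\E f(V_b)\leq\E f(W_b)+A^{-1}\max_{b'}\E f(W_{b'}).
\]
In particular, if $\E f(W_1)\geq A'\,\E f(W_0)$ with $1\leq A'\leq A$, then
$\E f(V_1)\geq(A'/4)\,\E f(V_0)$.
\end{lemma}

\begin{proof}
Put $z_l=4Al^2$ for $1\leq l\leq L$. Let $\omega_l$ be the value at $1$ of the
$l$-th Lagrange polynomial for these points. Then $\sum_l\omega_lz_l^j=1$ for
$0\leq j<L$, and
\[
|\omega_l|=\prod_{l'\neq l}\frac{1-1/z_{l'}}{|1-l^2/l'^2|}
\leq\frac{2\,(L!)^2}{(L-l)!\,(L+l)!}\leq2 .
\]
The numbers $c_l:=-\omega_lz_l^{-m-1}$ therefore satisfy
\begin{align}
1+\sum_lc_lz_l^j&=0 &&(m<j\leq m+L), \label{eq:c1}\\
\sum_l|c_l|z_l^d\leq2\sum_lz_l^{-1}&\leq A^{-1} &&(0\leq d\leq m).
\label{eq:c2}
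\end{align}
Put $Z=1+\sum|c_l|\in[1,2]$. With probability $1/Z$, let $V_b$ be a copy of
$W_b$. With probability $|c_l|/Z$, let it be a copy of $z_lW_b$ if $c_l>0$, and a
copy of $z_lW_{1-b}$ if $c_l<0$. Then (i) holds by construction, and (iii)
follows from Eq.~(\ref{eq:c2}).

For a monomial $f$ of degree $j$ we have
\[
\E f(V_1)-\E f(V_0)=\frac1Z\Big(1+\sum_lc_lz_l^j\Big)
\big(\E f(W_1)-\E f(W_0)\big).
\]
The last factor vanishes for $j\leq m$. The middle factor vanishes for
$m<j\leq m+L$, by Eq.~(\ref{eq:c1}). This proves (ii).
\end{proof}

\end{document}
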